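# Inverse optimization: a sharp error bound for interval LP with a continuous optimal value

Claude

*Autonomous unpublished manuscript*

**Abstract** In inverse interval LP, the coefficients of a linear program are chosen independently from given intervals so that the optimal value meets a prescribed demand. We ask how far a choice that misses the demand by $\varepsilon$ can be from an exact one. Assume that the optimal value is finite and continuous on the admissible box. We prove that, for every demand and small $\varepsilon$, the distance is $O(\varepsilon^{1/\rho})$. Here $\rho$ is the largest number of interval coefficients with no two in the same row or column of the data. General semialgebraic theory guarantees only an exponentially small exponent. Matrix games attain the exponent $1/\rho$ for every placement of intervals in the payoff matrix. For rational data the constants have polynomial bit-size, and a sufficiently accurate solution can be rounded to a nearby exact one in polynomial time. The forward problem behaves much worse: the worst Hölder exponent of a continuous optimal value function is exponentially small in the number of intervals.

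**Keywords** Interval optimization · Inverse optimization · Error bound · Łojasiewicz exponent · Matrix games

## 1 Introduction

### 1.1 Error bounds for the inverse problem: definition

Let a family of linear programs

$$\min c^Tx \ \text{ subject to } Ax=b,\ x\ge 0,\qquad \theta=(A,b,c)\in\Theta, \tag{1}$$

be given, where $A$ is $m\times n$ and $\Theta$ is a product of compact intervals, one for each coefficient. A coefficient is *crisp* if its interval is a point, and an *interval coefficient* otherwise. There are $k\ge1$ interval coefficients. Elements of $\Theta$ are *scenarios*. In a *vertex scenario* every coefficient is at an endpoint of its interval.

Let $F(\theta)\in[-\infty,\infty]$ be the optimal value of (1). "Continuous" will always mean finite and continuous on $\Theta$. The *optimal parameter set* for a *demand* $f_0\in\mathbb R$ is

$$\Theta^*(f_0)=\{\theta\in\Theta: F(\theta)=f_0\}.$$

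The norm $\|\cdot\|$ of a vector, matrix or scenario is its largest absolute entry. Distances refer to this norm, and the distance to the empty set is infinite.

**Definition 1** The inverse problem has an *error bound with exponent $\mu$* at $f_0$ if there are $C,\varepsilon_0>0$ such that

$$\operatorname{dist}(\theta,\Theta^*(f_0))\le C\,|F(\theta)-f_0|^{\mu}$$

for all $\theta\in\Theta$ with $|F(\theta)-f_0|<\varepsilon_0$.

*Remark 1* The set $\Theta^*(f_0)$ is the subject of Černý and Hladík (2015). Their bisection method stops as soon as $|F(\theta)-f_0|$ is small. An error bound says what this test implies about the coefficients, which are the unknowns of the problem.

### 1.2 Motivating examples

**Example A A price and a quantity.** For $\min\{cx: x=b,\ x\ge0\}$ with $b,c\in[0,1]$ we have $F=bc$. The scenario $(t,t)$ misses the demand $0$ by $t^2$ and has distance $t$ from $\Theta^*(0)$. So a linear bound can fail even when $A$ is crisp.

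**Example B A plateau.** For $\min\{x_1:x_1-x_2=b,\ x\ge0\}$ with $b\in[-1,1]$ we have $F=\max\{b,0\}$. The scenario $b=-1$ almost meets every small positive demand, yet it is far from the solution. So $\varepsilon_0$ must depend on the demand, and $\Theta^*(f_0)$ can jump.

**Example C Repeated parameters.** Leave the interval model for a moment and let each of $\theta_1,\dots,\theta_k\in[0,1]$ occur twice:

$$\min s\ \text{ subject to } x_i=\theta_i,\quad s\ge\theta_ix_i-x_{i+1}\quad(i=1,\dots,k),\qquad x_{k+1}=0.$$

The optimal value vanishes only at $\theta=0$. At $\theta_i=t^{2^{i-1}}$ it equals $t^{2^k}$, so no exponent above $2^{-k}$ is possible. This is an LP version of a classical example; see Basu and Mohammad-Nezhad (2024, Example 1).

### 1.3 Questions

- *Question 1.* Which exponent can be guaranteed when the coefficients are independent and $F$ is continuous? How does it depend on the positions of the intervals?
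- *Question 2.* Can an approximate solution be turned efficiently into a nearby exact one?
- *Question 3.* How does the answer compare with the forward direction, that is, with the modulus of continuity of $F$?

Question 3 connects Problems 6 and 10 of Černý and Hladík (2015), which ask when $F$ is continuous and when it is Lipschitz.

*Bibliographic remark.* If only $b$ or only $c$ varies, then $F$ is piecewise linear, and a linear error bound follows from Hoffman (1952). For any continuous $F$, the Łojasiewicz inequality supplies some positive exponent. The explicit general estimates are at best exponentially small in the number of variables (Li et al. 2015; Basu and Mohammad-Nezhad 2024), and Example C shows that general estimates cannot do better.

Sharp exponents are known for other structured problems, such as linear matrix inequalities (Sturm 2000) and deep matrix factorization (Elhishi et al. 2026). For LP, conditions for continuity of $F$ appear in Wets (1985) and Mostafaee et al. (2016). The latter paper also solves the inverse problem by parametric programming. Freund (1985) and Hladík (2023) study derivatives of $F$ at a given scenario. Question 1 calls for a *lower* bound on the rate of change of $F$, uniform over scenarios and valid under degeneracy. We know of no earlier bound of this kind for interval matrices beyond the general semialgebraic ones.

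## 2 Setting and contribution

### 2.1 Term rank

Write a scenario as the *bordered matrix*

$$M=\begin{pmatrix}0&c^T\\-b&A\end{pmatrix},$$

with rows $0,\dots,m$ and columns $0,\dots,n$.

**Definition 2** The *term rank* $\rho$ is the largest number of interval coefficients of $M$ with no two in the same row or column.

Thus $\rho\le\min\{k,m+1,n+1\}$. Černý and Hladík (2015) treat intervals in $b$, in $c$, and in both. These cases have $\rho=1$, $1$ and $2$, whatever the number of intervals.

Let $e_0$ be the unit vector of coordinate $0$. A *feasible pair of value $f$* consists of a scenario $M$ and a vector $x=(x_0,\dots,x_n)$ with

$$x\ge0,\qquad x_0=1,\qquad Mx=fe_0 .$$

It represents a feasible, not necessarily optimal, solution with objective value $f$.

### 2.2 Exceptional demands

**Definition 3** The set $E$ of *exceptional demands* consists of all numbers $c_J^TA_{IJ}^{-1}b_I$, where $(A,b,c)$ is a vertex scenario and $A_{IJ}$ is a nonsingular square submatrix of $A$. The empty submatrix contributes $0$. We put

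$$\gamma(f)=\min\{1,\operatorname{dist}(f,E)\}.$$

The set $E$ is finite.

We shall also use the dual program, one orthant at a time. For a diagonal matrix $S$ with diagonal entries $\pm1$, consider

$$\text{objective } b^TSy,\qquad A^TSy+w=c,\quad y,w\ge0. \tag{2}$$

This system has the shape of (1), contains each interval coefficient once, and has term rank $\rho$. Its exceptional demands belong to $E$. Indeed, a nonsingular submatrix that uses a slack column also uses the row of that slack, and deleting both does not change the resulting objective value. Once all slack columns are deleted, the value is $b_I^T(A_{IJ}^T)^{-1}c_J$.

Fix $H\ge1$ with the following properties, for (1) and for every system (2):

- (H1) $\|Mw\|\le H\|w\|$ for the bordered matrix $M$ of every scenario and every vector $w$.
- (H2) If $N$ is a submatrix of the bordered matrix of a vertex scenario and $Nw=v$ is solvable, then it has a solution with $\|w\|\le H\|v\|$.

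For (H2) it suffices to bound the absolute row sums of the inverses of finitely many nonsingular submatrices. Put

$$K=4H^4 .$$

If the data are rational of bit-size $L$, Cramer's rule shows that $H$ can be taken at most $2^{\operatorname{poly}(L)}$ and that the elements of $E$ have bit-size $\operatorname{poly}(L)$.

### 2.3 Results

For continuous $F$, the error bound holds with exponent $1/\rho$ at every demand and with exponent $1$ outside $E$ (Corollary 1). This follows from our main result, Theorem 3, whose first part needs no continuity. The exponent $1/\rho$ cannot be improved for any placement of intervals, provided crisp rows and columns may be added (Theorem 1). This answers Question 1.

Proposition 2 answers Question 2 for rational data, continuous $F$ and sufficiently small error. Theorem 2 answers Question 3: a continuous $F$ may fail to be Hölder with any exponent above $2^{-k/2}$ (for even $k$), although the inverse exponent is always at least $1/k$.

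## 3 Two negative results

### 3.1 The exponent cannot exceed $1/\rho$

**Theorem 1** *Let $U$ be a nonempty set of positions, of term rank $\rho$,*

*(a) in the payoff matrix of a zero-sum game, or*

*(b) in a bordered matrix, with $(0,0)\notin U$.*

*Then there is an instance with interval coefficients exactly at $U$ and with continuous $F$ such that, for every small $t>0$, some scenario $\theta_t$ satisfies*

$$0<F(\theta_t)\le t^\rho,\qquad \operatorname{dist}(\theta_t,\Theta^*(0))=t .$$

*In (a), $F$ is the game value and $0$ is interior to its range. In (b), crisp rows and columns are appended.*

*Proof* (a) The value of a payoff matrix $P$ is the least $g$ such that $(Py)_i\le g$ for all $i$ and some probability vector $y$. It is continuous in $P$. Splitting $g$ and adding slacks gives a program (1) in which each payoff occurs once.

Permute rows and columns so that $(1,1),\dots,(\rho,\rho)\in U$. Define $P^0$ by

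$$P^0_{i,i+1}=-1\ \ (i<\rho),\qquad P^0_{ij}=1\ \ (i\le\rho<j),\qquad P^0_{ij}=-1\ \ (i>\rho),$$

with zeros elsewhere. The first $\rho$ diagonal entries get the interval $[-1,1]$. The other positions of $U$ get $[P^0_{ij},P^0_{ij}+1]$, and the remaining entries are those of $P^0$.

Suppose that $P_{11},\dots,P_{\rho\rho}>0$. Put $x_1=1/P_{11}$ and $x_j=(1+x_{j-1})/P_{jj}$ for $1<j\le\rho$, and let the other $x_j$ vanish. Then $P^Tx>0$, so the value is positive. If these diagonal entries equal $-1$ and the rest agree with $P^0$, the uniform strategy on the first $\rho$ columns shows that the value is negative.

Let $\theta_t$ be $P^0$ with its first $\rho$ diagonal entries set to $t\in(0,1]$. For $y=(1,t,\dots,t^{\rho-1},0,\dots,0)^T$, the entry $(Py)_i$ is $0$ for $i<\rho$, equals $t^\rho$ for $i=\rho$, and is negative for $i>\rho$. The entries of $y$ sum to at least $1$, so $F(\theta_t)\le t^\rho$.

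Every scenario at distance less than $t$ from $\theta_t$ has positive value. Lowering $P_{\rho\rho}$ to $0$ gives value $0$, because then $Py\le0$ and row $\rho$ is nonnegative.

(b) Choose positions $(i_1,j_1),\dots,(i_\rho,j_\rho)\in U$ in distinct rows and columns. Number them so that column $0$ can occur only as $j_1$ and row $0$ only as $i_\rho$. Let $\theta_{ij}\in[0,1/(2|U|)]$ for $(i,j)\in U$, and write

$$v_i=\sum_{j:(i,j)\in U}\theta_{ij}x_j,\qquad x_0=1.$$

For $i\ge1$ this is the $i$-th constraint, with a new variable $v_i$. Append the equations $x_{j_1}=1$, $x_{j_{l+1}}=v_{i_l}$ for $l<\rho$, and $x_j=0$ for all other $j\ge1$. Minimize the expression $v_0$ if $i_\rho=0$, and $v_0+v_{i_\rho}$ otherwise.

The constraints reduce to $x=a+Tx$, where $a\ge0$ and $T\ge0$ has row sums at most $1/2$. So the feasible point exists, is unique, and depends continuously on $\theta$. Moreover $F\ge\prod_l\theta_{i_lj_l}$, with equality when the other parameters vanish. Let $\theta_t$ have the value $t$ at the chosen positions and $0$ at the rest of $U$. □

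### 3.2 Continuity does not imply a Lipschitz condition

**Theorem 2** *(a) For every $h\ge1$ there is a program (1) with $k=2h$, with $O(h)$ variables and constraints and with uniformly bounded feasible sets, such that $F$ is continuous but not Hölder with any exponent above $2^{-h}$.*

*(b) There is an absolute constant $C$ such that every continuous $F$ is Hölder with exponent $2^{-Ck}$.*

*Proof* (a) Take parameters $\alpha_i,\beta_i\in[0,1]$ and variables $t_i,u_i,v_i,w_i\ge0$ for $i=1,\dots,h$. Put $w_0=0$ and $t_{h+1}=1$. Minimize $-w_h$ subject to the blocks

$$v_i\le\alpha_iu_i,\qquad w_i\le v_i,\qquad w_i+u_i\le t_i\le t_{i+1},\qquad \beta_it_i\le v_i+w_{i-1}.$$

Slack variables bring this to the form (1). The origin is feasible and all displayed variables lie in $[0,1]$.

Let $G_i$ be the maximum of $w_i$ subject to the first $i$ blocks with $t_{i+1}=1$, and let $G_0=0$. Then $F=-G_h$. By homogeneity, the largest $w_{i-1}$ compatible with a given $t_i$ is $t_iG_{i-1}$. If $G_i>0$, scaling shows that it is attained with $t_i=1$. For a given $w_i$ it is then best to take $u_i=1-w_i$ and $v_i=\alpha_iu_i$. The remaining conditions are

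$$w_i\le\alpha_i(1-w_i),\qquad \beta_i-G_{i-1}\le\alpha_i(1-w_i).$$

Hence $G_i=0$ for $\alpha_i=0$, and otherwise

$$G_i=\max\Big\{0,\ \min\Big\{\frac{\alpha_i}{1+\alpha_i},\ 1-\frac{\beta_i-G_{i-1}}{\alpha_i}\Big\}\Big\}. \tag{3}$$

By induction $G_i$ is continuous: use (3) where $\alpha_i>0$, and use $0\le G_i\le\alpha_i$ where $\alpha_i=0$.

For $\tau\in(0,1]$ put $a_i=\tau^{2^{h-i}}$, so that $a_{i-1}=a_i^2$. If $\alpha_i=\beta_i=a_i$ for all $i$, then all $G_i$ vanish. Now decrease $\beta_1$ by $a_0/2$. By (3) and induction, $G_i=a_i/2$ for all $i\ge1$. So a change of $\tau^{2^h}/2$ in one coefficient changes $F$ by $\tau/2$.

(b) Number the interval coefficients $\theta_1,\dots,\theta_k$. The condition $F(\theta)\le v$ is the solvability of a linear system in which $\theta_l$ occurs in a single product $\theta_lx_j$, possibly with $j=0$. Replace this product by a new variable $\pi_l$, add the equation $\sigma_l=x_j$, and project out $x$. We obtain a polyhedron $Q$, independent of $\theta$, such that

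$$F(\theta)\le v\iff \exists\,\sigma,\pi\in\mathbb R^k:\ (\sigma,\pi,v)\in Q,\quad \pi_l=\theta_l\sigma_l\ \text{ for all } l.$$

The dual program gives a description of the same kind for $F(\theta)\ge v$.

Let $\Omega$ be the modulus of continuity of $F$. It follows that the set $Z=\{(\delta,\eta):\delta\ge0,\ \eta\le\Omega(\delta)\}$ is defined by a formula with $6k+1$ existential variables and polynomials of degree at most $2$. Eliminating one block of $N$ quantifiers from a formula of degree $d\ge2$ produces polynomials of degree $d^{O(N)}$, regardless of the number of polynomials (Basu et al. 2006, Theorem 14.16). So $Z$ has a quantifier-free description of degree at most $2^{Ck}$.

We may assume that $F$ is not constant. Since $\Omega$ is semialgebraic and tends to $0$, we have $\Omega(\delta)\sim a\delta^\mu$ as $\delta\to0^+$, with $a,\mu>0$. The points $(\delta,\Omega(\delta))$ lie on the boundary of $Z$. Hence one nonzero polynomial of the description vanishes at such points for arbitrarily small $\delta$. Two of its monomials $\delta^i\eta^j$ and $\delta^{i'}\eta^{j'}$ must then have the same order. Thus $\mu=(i-i')/(j'-j)\ge2^{-Ck}$. □

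*Remark 2* In (a), $F$ is monotone in every coefficient, so its extreme scenarios are known. Therefore the Lipschitz hypothesis in Proposition 1 of Černý and Hladík (2015) does not follow from the other hypotheses of that proposition, even for $k=2$.

## 4 Good news for the inverse problem

### 4.1 Moving a feasible pair

The key step is to change the value of a feasible pair at a small cost in the coefficients. An error in a row can be absorbed by an interval coefficient of that row, and this is cheap if the coefficient multiplies a large variable. We sort the rows by this criterion and obtain at most $\rho$ ways to move. Any one of them may be expensive, but the product of their costs telescopes.

Fix a feasible pair $(M,x)$. Call a position $(i,j)$ *free* if $x_j>0$ and $M_{ij}$ lies strictly between its endpoints. A *direction* is a pair $(z,D)$ such that

- $z_0=0$, and $z_j=0$ whenever $x_j=0$;
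- the matrix $D$ vanishes outside the free positions;
- $Mz+Dx=e_0$.

**Lemma 1** *Every feasible pair of value $f\notin E$ has a direction with $\|D\|\le K\gamma(f)^{1/\rho-1}$.*

*Proof* Write $\gamma=\gamma(f)$.

*Step 1. Levels.* For a row $i$, let $u_i$ be the largest $x_j$ with $(i,j)$ free, or $0$ if there is none. Let $\ell_1>\dots>\ell_r$ be the distinct positive values among the $u_i$, and put $\ell_0=\infty$, $\ell_{r+1}=0$. For each of $\ell_1,\dots,\ell_r$, choose a free position $(i,j)$ with $u_i=x_j$ equal to that value. These positions lie in distinct rows and distinct columns, so $r\le\rho$.

For $p=0,\dots,r$ define

$$I_p=\{i:u_i\le\ell_{p+1}\},\qquad J_p=\{j:x_j>\ell_{p+1}\}.$$

No position of $I_p\times J_p$ is free, and $x_j>0$ on $J_p$. Hence all entries of this block are at endpoints, and (H2) applies to its submatrices.

Suppose that $z$ has the zeros required of a direction and satisfies

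$$(Mz)_i=(e_0)_i\quad\text{for all } i\in I_p. \tag{4}$$

Each row $i\notin I_p$ has a free position $(i,j)$ with $x_j=u_i\ge\ell_p$. Put $D_{ij}=(e_0-Mz)_i/u_i$ at one such position in each of these rows, and zeros elsewhere. This gives a direction with

$$\|D\|\le\frac1{\ell_p}\max_{i\notin I_p}|(e_0-Mz)_i| . \tag{5}$$

For $p=0$ all rows belong to $I_p$, and $D=0$.

*Step 2. One direction for each small level.* Let $s$ be the least $p$ with $\ell_{p+1}\le1/(2H^2)$, and fix $p$ with $s\le p\le r$. Then $0\in J_p$. Write $I=I_p\setminus\{0\}$ and $J=J_p\setminus\{0\}$.

Call $p$ *of the first kind* if (4) has a solution supported on $J$. By (H2) there is one with $\|z\|\le H$. Then (H1) and (5) give a direction with

$$\|D\|\le\frac{2H^2}{\ell_p}. \tag{6}$$

Otherwise $p$ is *of the second kind*. Then $0\in I_p$, since $z=0$ does not solve (4). Also $c_J^T$ vanishes on the kernel of $A_{IJ}$, since otherwise a multiple of a kernel vector would solve (4).

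In this case let $\hat x$ agree with $x$ on $J_p$ and vanish elsewhere, and put $v=(M\hat x)_I$. We have $\|x-\hat x\|\le\ell_{p+1}$ and $(Mx)_I=0$, so $\|v\|\le H\ell_{p+1}$. By (H2) there is $w$ supported on $J_p$ with

$$(Mw)_I=v,\qquad\|w\|\le H^2\ell_{p+1}\le\tfrac12 .$$

The vector $\hat x-w$ is annihilated by the rows in $I$, and its zeroth coordinate is nonzero. Hence $b_I$ lies in the range of $A_{IJ}$, and so does $v=A_{IJ}x_J-b_I$.

Applying (H2) again, we find $w'$ supported on $J$ with $(Mw')_I=v$ and $\|w'\|\le H^2\ell_{p+1}$. The vector $\xi=\hat x-w'$ satisfies

$$\xi_0=1,\qquad A_{IJ}\xi_J=b_I,\qquad\|x-\xi\|\le2H^2\ell_{p+1}.$$

The function $c_J^T$ is constant on the solutions of $A_{IJ}\xi_J=b_I$. Evaluate it at the basic solution given by a maximal nonsingular submatrix of $A_{IJ}$. All coefficients involved lie in the block $I_p\times J_p$, so $\eta:=c_J^T\xi_J$ belongs to $E$.

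Now $z=(x-\xi)/(f-\eta)$ has the required zeros and satisfies (4), with $\|z\|\le2H^2\ell_{p+1}/\gamma$. Since $0\in I_p$, (5) gives a direction with

$$\|D\|\le\frac{2H^3}{\gamma}\cdot\frac{\ell_{p+1}}{\ell_p}. \tag{7}$$

Moreover $(Mz)_0=1$ forces $z\ne0$, so $\ell_{p+1}>0$. Consequently $p=r$ is always of the first kind.

*Step 3. Telescoping.* If $s=0$, Step 2 with $p=0$ gives $D=0$. Otherwise let $q\ge s$ be the least index of the first kind, and put $d=q-s+1\le r\le\rho$. Multiply the bounds (7) for $p=s,\dots,q-1$ and the bound (6) for $p=q$. As $\ell_s>1/(2H^2)$, the product is

$$\Big(\frac{2H^3}{\gamma}\Big)^{d-1}\frac{2H^2}{\ell_s}\le K^d\gamma^{1-d}.$$

So one of these $d$ directions has $\|D\|\le K\gamma^{1/d-1}$. Since $\gamma\le1$ and $d\le\rho$, this is at most $K\gamma^{1/\rho-1}$. □

A direction can be followed exactly, with no constraint qualification. Put $x(t)=x+tz$ and

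$$M_{ij}(t)=M_{ij}+tD_{ij}\frac{x_j}{x_j+tz_j}$$

at the free positions, leaving the other entries unchanged. Then $M(t)x(t)=Mx+t(Mz+Dx)=(f+t)e_0$. For small $|t|$ this is a feasible pair of value $f+t$, and

$$\|M(t)-M\|\le(1+o(1))\,K\gamma(f)^{1/\rho-1}|t|\qquad(t\to0). \tag{8}$$

### 4.2 The error bound

Estimate (8) is an inequality of Kurdyka–Łojasiewicz type with exponent $1-1/\rho$. Integrating such inequalities is a standard route to error bounds (Kurdyka 1998). Here the polyhedral structure lets us integrate without assuming bounded solutions. Define

$$\omega(f,f_0)=K\,\Big|\int_{f_0}^{f}\gamma(v)^{1/\rho-1}\,dv\Big| .$$

The integral is finite, because $E$ is finite and $1/\rho-1>-1$.

**Proposition 1** *Let $(M,x)$ be a feasible pair of value $f\notin E$, and let no element of $E$ lie strictly between $f$ and $f_0$. Then there is a feasible pair $(M',x')$ of value $f_0$ with $\|M'-M\|\le\omega(f,f_0)$.*

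*Proof* Write $\omega=\omega(f,f_0)$ and assume $f_0<f$; the case $f_0>f$ is symmetric. The scenarios within distance $\delta$ of $M$ form an interval matrix $[\underline M^\delta,\overline M^\delta]$. Its rows are independent. So $v$ is the value of a feasible pair with such a scenario if and only if the system

$$\underline M^\delta x'\le ve_0\le\overline M^\delta x',\qquad x'\ge0,\quad x'_0=1 \tag{9}$$

is solvable; this is the criterion of Oettli and Prager (1964). These values form a closed interval $V(\delta)$, being a projection of a polyhedron. It contains $f$ and grows with $\delta$.

Suppose that $f_0\notin V(\omega)$. Then for $0\le\delta\le\omega$ the number $\alpha(\delta)=\min V(\delta)$ exists and lies in $(f_0,f]$, hence outside $E$. The function $g(\delta)=\omega(f,\alpha(\delta))$ is nonnegative and nondecreasing, and $g(\omega)<\omega$.

For $\delta<\omega$, apply (8) to a pair attaining $\alpha(\delta)$. As $h\to0^+$,

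$$\alpha(\delta+h)\le\alpha(\delta)-\frac{(1-o(1))\,h}{K\gamma(\alpha(\delta))^{1/\rho-1}} .$$

Hence the lower right derivative of $g$ is at least $1$ on $[0,\omega)$. A nondecreasing function is differentiable almost everywhere, and its increment is at least the integral of its derivative. So $g(\omega)\ge\omega$, a contradiction. □

**Theorem 3** *Let $f=F(\theta)$ be finite and not in $E$, and let no element of $E$ lie strictly between $f$ and $f_0$.*

*(a) There are scenarios $\theta^-,\theta^+$ within distance $\omega(f,f_0)$ of $\theta$ such that $F(\theta^-)\le f_0\le F(\theta^+)$.*

*(b) If $F$ is continuous, then $\operatorname{dist}(\theta,\Theta^*(f_0))\le\omega(f,f_0)$.*

*Proof* An optimal solution at $\theta$ gives a feasible pair of value $f$, and Proposition 1 yields $\theta^-$. A dual optimal solution gives a feasible pair of value $f$ for one of the systems (2). Lemma 1 and Proposition 1 concern feasibility only, so by Sect. 2.2 they apply to that system with the same $E$, $\rho$ and $K$. We obtain a scenario $\theta^+$ with a dual feasible solution of value $f_0$, and weak duality gives $F(\theta^+)\ge f_0$.

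For (b), apply the intermediate value theorem on the segment from $\theta^-$ to $\theta^+$. □

Put $\varepsilon_0(f_0)=\min\{1,\operatorname{dist}(f_0,E\setminus\{f_0\})\}$, which is positive for every demand.

**Corollary 1** *Let $F$ be continuous, let $\theta\in\Theta$, and write $\varepsilon=|F(\theta)-f_0|$.*

*(a) If $\varepsilon<\varepsilon_0(f_0)$, then $\Theta^*(f_0)$ is nonempty and*

$$\operatorname{dist}(\theta,\Theta^*(f_0))\le2\rho K\,\varepsilon^{1/\rho}.$$

*(b) If $f_0\notin E$ and $\varepsilon\le\gamma(f_0)/2$, then*

$$\operatorname{dist}(\theta,\Theta^*(f_0))\le2K\gamma(f_0)^{1/\rho-1}\varepsilon .$$

*(c) If $f$ and $f'$ lie in the same component of $\mathbb R\setminus E$ and $|f-f'|\le1$, then $\Theta^*(f)$ and $\Theta^*(f')$ are both empty or have Hausdorff distance at most $2\rho K|f-f'|^{1/\rho}$.*

*Proof* Assume $\varepsilon>0$ and put $f=F(\theta)$. In (a), the hypotheses of Theorem 3 hold, and $\gamma(v)\ge\min\{|v-f|,|v-f_0|\}$ between $f$ and $f_0$. Hence

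$$\omega(f,f_0)\le2K\int_0^{\varepsilon/2}t^{1/\rho-1}\,dt\le2\rho K\varepsilon^{1/\rho}.$$

The same estimate, used in both directions, gives (c). In (b) we have $\gamma(v)\ge\gamma(f_0)/2$ between $f$ and $f_0$. □

*Remark 3* For rational data and demand, $K$ and $1/\varepsilon_0(f_0)$ are bounded by numbers of polynomial bit-size. So, for continuous $F$, meeting the demand to $\rho N+\operatorname{poly}$ binary places puts the scenario within $2^{-N}$ of an exact solution. In Example C this takes $2^kN$ places.

*Example 1* In the Matrix Casino problem (Mostafaee et al. 2016) one seeks a payoff matrix with a prescribed game value. Continuity is automatic. By Corollary 1 and Theorem 1(a), the best exponent valid for all games with a given placement of intervals is exactly the reciprocal of its term rank. For $p\times q$ games in which every payoff is an interval, it is $1/\min\{p,q\}$.

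### 4.3 Rounding to an exact solution

**Proposition 2** *Let $F$ be continuous, and let the endpoints, the scenario $\theta$ and the demand $f_0$ be rational. If $\varepsilon=|F(\theta)-f_0|<\varepsilon_0(f_0)$, then a rational $\theta^*\in\Theta^*(f_0)$ with $\|\theta^*-\theta\|\le4\rho K\varepsilon^{1/\rho}$ can be computed in polynomial time.*

*Proof* Assume $F(\theta)>f_0$. If $F(\theta)<f_0$, use in Step 1 the system (2) given by the signs of a dual optimal solution at $\theta$, and reverse the comparisons with $f_0$.

*Step 1. Crossing the demand.* Test (9) with $v=f_0$ for $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$. Write $\omega=\omega(F(\theta),f_0)$ and note that $\omega\ge\varepsilon$. By Proposition 1, the first solvable system has $\delta\le2\omega\le4\rho K\varepsilon^{1/\rho}$. This takes polynomially many tests. From a solution of (9), form each row as a suitable convex combination of the corresponding rows of $\underline M^\delta$ and $\overline M^\delta$. This gives a rational scenario $\theta'$ with $F(\theta')\le f_0$ and $\|\theta'-\theta\|\le\delta$.

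*Step 2. Isolating one coefficient.* Change $\theta$ into $\theta'$ one coefficient at a time, evaluating $F$ after each change. We find a segment $\theta(t)$, $t\in[0,1]$, on which only one coefficient varies and $F(\theta(0))>f_0\ge F(\theta(1))$. It lies within distance $\delta$ of $\theta$.

*Step 3. Exact search.* Every optimal value is attained at a basic solution. So for each $t$ there are $I,J$ such that

$$F(\theta(t))-f_0=\frac{R_{IJ}(t)}{\det A_{IJ}(t)},\qquad R_{IJ}=\det\begin{pmatrix}-f_0&c_J^T\\-b_I&A_{IJ}\end{pmatrix}.$$

Each $R_{IJ}$ is affine in $t$, with rational coefficients of polynomial bit-size. We can therefore compute an integer $N$ of polynomial bit-size that bounds the denominators of the roots of all nonzero $R_{IJ}$.

Bisect to obtain $t_1<t_2$ with $t_2-t_1<1/N^2$ and $F(\theta(t_1))>f_0\ge F(\theta(t_2))$. Let $t^*$ be the first point of $[t_1,t_2]$ with $F(\theta(t^*))=f_0$. One pair $I,J$ occurs along a sequence increasing to $t^*$. Its $R_{IJ}$ is nonzero along that sequence and vanishes at $t^*$, because $F$ is continuous and $\det A_{IJ}$ is bounded. Hence $t^*$ is the unique rational number in $[t_1,t_2]$ with denominator at most $N$. Continued fractions find it in polynomial time (Schrijver 1986, Chap. 6). □

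*Remark 4* The algorithm needs neither $E$ nor $K$. Steps 2 and 3 are in the spirit of the parametric and bisection methods of Mostafaee et al. (2016). What Proposition 1 adds is that a short bracket exists and can be found by linear programming in a single orthant. No Lipschitz constant is used, and by Theorem 2 there may be none.

## 5 Conclusion

When the optimal value is continuous, the worst-case stability of inverse interval LP is determined by the term rank $\rho$ of the interval coefficients. A sufficiently small miss $\varepsilon$ is repaired by a change of order $\varepsilon^{1/\rho}$, and this order is best possible. For rational data the repair takes polynomial time. Independence of the coefficients is essential, since using each parameter twice already permits an exponentially small exponent. Independence gives no such protection to the forward map.

We have not determined the exact exponent of an individual instance, nor the best constant $C$ in Theorem 2(b). For discontinuous $F$, Theorem 3(a) provides nearby scenarios on both sides of the demand, but we make no claim about the distance to $\Theta^*(f_0)$ itself.
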